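# Low discrepancy discretizations of stochastic programs: epi-convergence and rates for almost all Gaussian data

Claude

*Autonomous unpublished manuscript*

**Summary.** The Sobol, Faure and Halton sequences, combined with inversion and the Cholesky factorization, give a deterministic discretization of every normal distribution. On a particular nonsmooth stochastic program, it can be inconsistent, or slower than Monte Carlo (MC). We give conditions under which such behavior is confined to a null set of problem data.

First, the discretized objectives epi-converge for almost every mean and covariance matrix, provided that the usual conditions for MC hold under all normal distributions and the true feasible set is the same for all of them. No continuity in the random vector is needed.

Second, consider convex Lipschitz problems on a compact set, with at most exponential growth and $s\le d/2$ Sobolev derivatives in the $d$-dimensional random vector. With $\nu$ scenarios, the root mean square error of the optimal value over any compact set of means, covariance matrices and linear costs is $O(\nu^{-1/2-s/d+\epsilon})$. Strong convexity is not assumed, and for $s>0$ no quadrature has a better exponent. We also bound the error of the solutions. In particular, for two-stage linear programs with complete fixed recourse and a compact first stage, optimal values and solutions converge faster than $\nu^{-1/2}$ for almost all means, covariance matrices and first-stage costs.

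*Mathematics Subject Classification (2020):* 90C15, 65D32, 11K38, 49M25

## 1 Introduction

Let $X$ be a complete separable metric space and $f:X\times\mathbb R^d\to(-\infty,+\infty]$ a Borel function. Let $\Theta$ be the set of pairs $\theta=(\mu,L)$, where $\mu\in\mathbb R^d$ and $L$ is lower triangular with positive diagonal. Denote by $P_\theta$ the normal distribution with mean $\mu$ and covariance matrix $LL^T$. We consider the problems

$$(SP_\theta)\qquad \underset{x\in X}{\text{minimize}}\quad E^{P_\theta}f(x):=\int f(x,\xi)\,P_\theta(d\xi),$$

where a nonintegrable function has expectation $+\infty$. Lognormal models are included, since the exponential can be made part of $f$.

Pennanen and Koivu [18] proposed discretizing stochastic programs with low discrepancy points $u_1,\dots,u_\nu\in(0,1)^d$. In the present setting, the usual form of their method replaces $P_\theta$ by

$$P_\theta^\nu=\frac1\nu\sum_{i=1}^\nu\delta_{\mu+Lz_i},\qquad z_i=\Phi^{-1}(u_i),$$

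where the inverse of the standard normal distribution function $\Phi$ acts coordinatewise.

Their work leaves two gaps between this method and MC. Their epi-convergence theorem needs continuity properties in $\xi$ that the theorem of Artstein and Wets [1] for MC does not. Also, the optimal values in their experiments converged faster than with MC, which their theory does not explain. They named two obstacles to an explanation: practical problems often lack strong convexity, and it is unclear how to compare a deterministic method with a random one.

Neither gap can be closed for all problems. The indicator function of the nodes defeats consistency, and Proposition 12 gives continuous integrands for which convergence is slower than for MC. We therefore keep the points fixed and ask *for how many problems* the method does badly. Every nondegenerate normal distribution corresponds to exactly one $\theta$, so $\theta$ contains no auxiliary randomization. Moreover, "almost every $\theta$" means the same as "Lebesgue almost every mean and covariance matrix".

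Theorem 7 addresses the first gap. If $f$ is lower semicontinuous in $x$, has local minorants that are integrable under all normal distributions, and the feasible set of $(SP_\theta)$ does not vary with $\theta$, then epi-convergence holds for almost every $\theta$. The feasible sets of the discretized problems may differ from the true one.

Theorem 11, our main result, addresses the second gap. It concerns convex Lipschitz problems on a compact set with a linear cost $c\cdot x$, where $c$ is counted among the data. Under a growth condition, $s$ Sobolev derivatives in $\xi$ give optimal values with root mean square error $O(\nu^{-1/2-s/d+\epsilon})$ over compact sets of data.

For the nonsmooth utility and two-stage problems of Section 5 with $d\ge3$, the errors for almost every $(\theta,c)$ are $O(\nu^{-a+\epsilon})$ with the following exponents $a$.

| | along $\nu=2^k$ | along all $\nu$ |
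|---|---|---|
| optimal values | $\frac12+\frac3{2d}$ | $\frac12+\frac3{4d+6}$ |
| solutions | $\frac12+\frac1{2d}$ | $\frac12+\frac1{4d+2}$ |

For MC, the error of the optimal value has exact order $\nu^{-1/2}$ in nondegenerate cases; see Shapiro [21].

The closest earlier results concern *randomized* points. Koivu [13] and Melnikov and Milz [15] proved epi-convergence for such points. The latter use the strong law of Owen and Rudolf [17] for scrambled nets and integrands in $L^p$, $p>1$. Homem-de-Mello [11] gave conditions under which pointwise rates of a sampling scheme carry over to optimization. He and Wang [9] obtained rates better than $\nu^{-1/2}$ for scrambled nets and certain discontinuous integrands. Heitsch, Leövey and Römisch [10] studied two-stage integrands of low effective dimension. As they point out, such integrands generally have infinite Hardy–Krause variation, so the Koksma–Hlawka inequality does not apply. We know of no earlier proof that the unrandomized sequences outperform MC on a general class of nonsmooth stochastic programs in every dimension.

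Our proofs rest on two observations.

- Averaging over the Cholesky factor amounts to averaging the Fourier transform of the quadrature error over axis-parallel boxes. Discrepancy controls exactly such averages (Lemma 4). Fourier averaging of this general kind goes back to Kendall [12] and Beck; see [4].
- An error in the optimal value of a convex problem is visible on a set of decisions of substantial volume. For a single problem this idea is due to Bubeck and Eldan [5]. Here the set moves with $\theta$, which could undo the averaging. Lemma 10 uses the cost vector to replace these moving sets by one fixed measure.

Our constants may grow rapidly with the dimensions, and the gain in the exponent is small when $d$ is large. We do not treat other square roots of the covariance matrix, and we do not identify the exceptional data.

Section 2 describes the quadratures and proves the averaging lemma. Epi-convergence is treated in Section 3 and rates in Section 4. Section 5 applies the results to three models.

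## 2 Discretizing the normal distributions

We write $|\cdot|$ for both the Euclidean norm and Lebesgue measure. A *box* is a product of intervals. Constants $C$ may change from line to line, and $N^{o(1)}$ stands for a quantity bounded by $C_\epsilon N^\epsilon$ for every $\epsilon>0$. Let $\gamma$ be the standard normal distribution on $\mathbb R^d$, and put

$$\gamma^\nu=\frac1\nu\sum_{i=1}^\nu\delta_{z_i},\qquad \sigma^\nu=\gamma^\nu-\gamma,\qquad \Delta_\theta^\nu g=E^{P_\theta^\nu}g-E^{P_\theta}g=\int g(\mu+Lz)\,\sigma^\nu(dz).$$

### 2.1 Point sets and sequences

**Definition 1** *Point sets of sizes $\nu=1,2,\dots$ are* admissible *if their star-discrepancy is at most $\nu^{-1+o(1)}$ and, for some $K$, their distance from the boundary of the unit cube is at least $(\nu+1)^{-K}$.*

*A sequence $(u_i)_{i\ge1}$ is* regular *if there are constants $K,C_0$ and integers $b_1,\dots,b_d\ge2$ such that*

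1. *the distance of $u_i$ from the boundary is at least $(i+1)^{-K}$,*
2. *$\big|\#\{i\le\nu\mid u_i\in E\}-\nu|E|\big|\le C_0$ for every $\nu$ and every* elementary box *$E=\prod_j[a_jb_j^{-k_j},(a_j+1)b_j^{-k_j})\subset[0,1)^d$, where $a_j,k_j$ are nonnegative integers.*

**Example 2** The Halton, Faure and Sobol sequences, with the initial point $0$ omitted, are regular; see [16] for their definitions. For Halton, the indices with $u_i\in E$ form a residue class modulo $1/|E|$. The other two are $(t,d)$-sequences in a base $b$, so condition 2 holds with $C_0=b^t+1$. In all three cases, for $1\le i<b_j^k$ the $j$th coordinate of $u_i$ is a multiple of $b_j^{-k}$ in $(0,1)$. This gives condition 1.

Hammersley point sets with the origin omitted are admissible. So are good lattice point sets with the origin omitted, if the components of the generating vector are coprime to the number of points.

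The next lemma is a local version of Halton's argument [8]. It implies that the initial segments of a regular sequence are admissible.

**Lemma 3** *For a regular sequence and every box $B\subset\mathbb R^d$,*

$$\nu|\sigma^\nu(B)|\le C\log^d(2+\nu\gamma(B)),\tag{1}$$

$$\sigma^\nu(B)^2\le \frac C\nu\big(\gamma^\nu(B)+\gamma(B)\big).\tag{2}$$

*Proof.* The image of $B$ under $\Phi$ is a box $\prod_jI_j$ of volume $v=\gamma(B)$. We may assume $v>0$, since a degenerate box is contained in one of volume $1/\nu$.

Put $T=2+\nu v$, and choose a power $h_j$ of $1/b_j$ with $|I_j|/(b_jT)<h_j\le|I_j|/T$. Let $I_j^-$ and $I_j^+$ be the unions of the $b_j$-adic intervals of length $h_j$ that lie in $I_j$ and that meet $I_j$, respectively. Each consists of at most $b_jT+2$ consecutive such intervals, so it is a disjoint union of $O(\log T)$ $b_j$-adic intervals.

Thus $\prod I_j^-$ and $\prod I_j^+$ are disjoint unions of $O(\log^dT)$ elementary boxes. Their volumes differ by at most $Cv/T\le C/\nu$, and (1) follows.

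If $\nu v\ge1$, then (1) gives $(\nu\sigma^\nu(B))^2\le C\nu v$. Otherwise it gives $(\nu\sigma^\nu(B))^2\le C\nu|\sigma^\nu(B)|$. Either bound implies (2). □

### 2.2 Averaging over the parameters

A *grid* is a partition of $\mathbb R^d$ into boxes $y+\prod_j[k_jh_j,(k_j+1)h_j)$, $k\in\mathbb Z^d$. The edge lengths $h_j$ need not be equal. For a finite signed measure $\sigma$, let

$$V(\sigma,h)=\sup\sum_{B}\sigma(B)^2,$$

where the sum runs over the boxes of a grid and the supremum over all grids with $\min_jh_j\ge h$.

**Lemma 4** *For every compact $Q\subset\Theta$ there are $C,a>0$ such that*

$$\int_Q\Big|\int g(\mu+Lz)\,\sigma(dz)\Big|^2d\theta\le C\int|\hat g(\omega)|^2\,V(\sigma,a/|\omega|)\,d\omega$$

*for all finite signed measures $\sigma$ and all bounded Borel functions $g\in L^2(\mathbb R^d)$.*

*Proof.* Choose $M$ so that $|L_{ij}|\le M$ on $Q$. Enlarge the domain of integration to all $\mu\in\mathbb R^d$ and all lower triangular $L$ with entries in $[-M,M]$. By Plancherel's theorem in $\mu$, the left side is at most

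$$C\int|\hat g(\omega)|^2\;\mathbb E|\hat\sigma(L^T\omega)|^2\,d\omega,$$

where the $L_{ij}$, $i\ge j$, are independent and uniform on $[-M,M]$.

Fix $\omega$ with $\omega_d\neq0$, and put $R_j=dM\max_{i\ge j}|\omega_i|$. The coordinates $(L^T\omega)_j=\sum_{i\ge j}L_{ij}\omega_i$ involve different columns of $L$, so they are independent. The $j$th one lies in $[-R_j,R_j]$ and has density at most $d/(2R_j)$.

Let $B=\prod_j[0,1/R_j)$. On $\prod_j[-R_j,R_j]$ we have $|\hat 1_B|\ge2^{-d}|B|$. A second application of Plancherel's theorem gives

$$\mathbb E|\hat\sigma(L^T\omega)|^2\le\frac C{|B|}\int|\hat\sigma|^2|\hat1_B|^2=\frac{C'}{|B|}\int\sigma(y+B)^2\,dy.$$

The last expression is $C'$ times the average, over the translates of the grid generated by $B$, of the sum that defines $V$. The edges of $B$ have length at least $1/(dM|\omega|)$, so we can take $a=1/(dM)$. □

## 3 Epi-convergence for almost all parameters

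Throughout this section, $(u_i)$ is a regular sequence. We first show that, as a function of $\theta$, the quadrature satisfies the same kind of moment bounds as a random sample.

**Proposition 5** *For every compact $Q\subset\Theta$ there are $C,\kappa>0$ such that, with $w(\xi)=e^{-\kappa|\xi|^2}$,*

$$\int_QE^{P_\theta^\nu}|g|\,d\theta\le C\int|g|\,w\,d\xi,\qquad \int_Q|\Delta_\theta^\nu g|^2\,d\theta\le\frac C\nu\int g^2w\,d\xi$$

*for all $\nu$ and all bounded Borel functions $g$.*

*Proof.* Write $g=\sum_{j\ge0}g_j$, where $g_j=g1_{\{j\le|\xi|<j+1\}}$. Choose $M$ with $|\mu+Lz|\le M(1+\|z\|_\infty)$ on $Q$. Then $g_j(\mu+Lz)$ vanishes unless $z$ belongs to

$$A_j=\{z\mid \|z\|_\infty\ge j/M-1\},$$

which is a disjoint union of at most $2d$ boxes.

By (1), $\gamma^\nu(A_j)\le C(\gamma(A_j)+1/\nu)$. If $j>M$ and $\gamma^\nu(A_j)>0$, then condition 1 of Definition 1 gives $(\nu+1)^{-K}\le\Phi(1-j/M)$. Hence, for some $\kappa>0$,

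$$\gamma^\nu(A_j)+\gamma(A_j)\le Ce^{-4\kappa j^2}\qquad\text{for all }\nu,j.\tag{3}$$

Integration in $\mu$ gives $\int_Q|g_j(\mu+Lz)|\,d\theta\le C\|g_j\|_11_{A_j}(z)$. Together with (3), this proves the first inequality.

Let $\sigma_j$ be the restriction of $\sigma^\nu$ to $A_j$. Every box meets $A_j$ in at most $2d$ disjoint boxes. So (2) and (3) give $V(\sigma_j,h)\le C\nu^{-1}e^{-4\kappa j^2}$ for every $h$. By Lemma 4,

$$\|\Delta^\nu_\theta g\|_{L^2(Q)}\le C\nu^{-1/2}\sum_je^{-2\kappa j^2}\|g_j\|_2\le C\nu^{-1/2}\Big(\sum_je^{-2\kappa j^2}\|g_j\|_2^2\Big)^{1/2}.$$

Since $(j+1)^2\le2j^2+2$, the second inequality follows. □

Let $\mathcal L$ be the space of Lebesgue measurable functions that are integrable under every $P_\theta$. The norms $\int|g|e^{-|\xi|^2/k}d\xi$, $k=1,2,\dots$, make it a separable metrizable space on which every $E^{P_\theta}$ is continuous. Locally, its members are merely integrable. The following strong law uses the truncation argument of Etemadi [7].

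**Theorem 6** *For a regular sequence and $g\in\mathcal L$, we have $E^{P_\theta^\nu}g\to E^{P_\theta}g$ for almost every $\theta$.*

*Proof.* Integration in $\mu$ shows that, for almost every $\theta$, no node lies in a given null set. We may therefore assume that $g$ is finite and Borel. By linearity, we may also assume $g\ge0$.

Fix a compact $Q$ and $\lambda>1$. Put $\nu_k=\lceil\lambda^k\rceil$ and $g_k=\min\{g,\nu_k\}$. Summing geometric series gives

$$\sum_k\frac{g_k^2}{\nu_k}+\sum_k\nu_k1_{\{g>\nu_k\}}\le C_\lambda\, g.$$

Since $\int gw<\infty$, Proposition 5 shows that both

$$\sum_k|\Delta_\theta^{\nu_k}g_k|^2\qquad\text{and}\qquad\sum_k\#\{i\le\nu_k\mid g(\mu+Lz_i)>\nu_k\}$$

are integrable over $Q$, hence finite almost everywhere. For such $\theta$, we have $\Delta_\theta^{\nu_k}g_k\to0$, and $g=g_k$ at the first $\nu_k$ nodes for all large $k$. Thus the convergence holds along $(\nu_k)$.

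Because $\nu E^{P^\nu_\theta}g$ is nondecreasing in $\nu$, the lower and upper limits of the full sequence lie between $\lambda^{-1}E^{P_\theta}g$ and $\lambda E^{P_\theta}g$. Now let $\lambda\searrow1$ along a sequence and exhaust $\Theta$ by compact sets. □

The classical analogues with translations alone or dilations alone are false even for bounded functions. See Rudin [20] for translated Riemann sums and Marstrand [14] for the sequences $(i\alpha)$ modulo one.

We can now derive epi-convergence by the usual separability argument, as in [1]. The countable family of integrands has to be chosen independently of $\theta$.

**Theorem 7** *Let $(u_i)$ be regular, and assume that*

1. *$f(\cdot,\xi)$ is lower semicontinuous for every $\xi$,*
2. *every point of $X$ has a neighborhood $U$ and a $g\in\mathcal L$ such that $f(x,\cdot)\ge g$ for all $x\in U$,*
3. *the set $\operatorname{dom}E^{P_\theta}f$ is the same for all $\theta$.*

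*Then $E^{P_\theta^\nu}f$ epi-converges to $E^{P_\theta}f$ for almost every $\theta$.*

*Proof.* Take a countable base of open sets $U$ as in condition 2, and put

$$g_{U,k}(\xi)=\min\Big\{k,\inf_{x\in U}f(x,\xi)\Big\}.$$

Projections of Borel sets are Lebesgue measurable, so $g_{U,k}\in\mathcal L$.

Let $X_0$ be the common domain in condition 3. Then $\{(x,f(x,\cdot))\mid x\in X_0\}$ is a subset of the separable metrizable space $X\times\mathcal L$. Choose a countable $X_1\subset X_0$ that gives a dense subset of it. Fix $\theta$ outside the null sets that Theorem 6 assigns to the functions $g_{U,k}$ and $f(x,\cdot)$, $x\in X_1$.

If $x^\nu\to x\in U$, then $\liminf_\nu E^{P_\theta^\nu}f(x^\nu)\ge E^{P_\theta}g_{U,k}$. Let $U$ shrink to $x$ and $k\nearrow\infty$. By condition 1 and monotone convergence, the right side tends to $E^{P_\theta}f(x)$. This bounds the lower epi-limit from below.

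On $X_1$ the objectives converge pointwise, so there the upper epi-limit is at most $E^{P_\theta}f$. Every $x\in X_0$ is a limit of points $x_k\in X_1$ with $E^{P_\theta}f(x_k)\to E^{P_\theta}f(x)$. The upper epi-limit is lower semicontinuous, so the inequality extends to $X_0$. Outside $X_0$ it is trivial. □

Conditions 1 and 2 are the usual conditions for MC, imposed under all normal distributions. Condition 3 only restricts the tails, because normal densities are comparable on bounded sets. It holds, for example, if the finite values of each $f(x,\cdot)$ grow at most exponentially.

## 4 Rates of convergence for convex problems

### 4.1 The error for one integrand

Let $\|g\|_{H^s}^2=\int(1+|\omega|)^{2s}|\hat g(\omega)|^2d\omega$.

**Proposition 8** *Let $Q\subset\Theta$ be compact and $0\le s\le d/2$. The following bounds hold uniformly over bounded Borel functions $g\in H^s$. For admissible point sets,*

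$$\int_Q|\Delta_\theta^Ng|^2d\theta\le N^{-1-2s/d+o(1)}\|g\|_{H^s}^2.$$

*For a regular sequence,*

$$\int_Q\max_{N\le\nu<2N}|\Delta_\theta^\nu g|^2d\theta\le N^{-1-s/(d+s)+o(1)}\big(\|g\|_{H^s}^2+\|g\|_\infty^2\big).$$

*Proof.* All the $z_i$ involved lie in a cube of edge $O(\sqrt{\log N})$, which we choose so that its complement has $\gamma$-measure at most $1/(2N)$. Let $\sigma$ be the empirical measure of $l\le2N$ of these points minus $\gamma$. Suppose that

$$|\sigma(B)|\le N^{o(1)}/l\quad\text{for all boxes }B.\tag{4}$$

Since $\sigma$ has total variation at most 2, we get $V(\sigma,h)\le N^{o(1)}/l$ for every $h$.

In a grid with edges at least $a/|\omega|$, at most $N^{o(1)}(1+|\omega|)^d$ boxes meet the cube. The other boxes contribute at most $(2N)^{-2}$ to $\sum\sigma(B)^2$. Therefore

$$V(\sigma,a/|\omega|)\le\frac{N^{o(1)}}l\min\Big\{1,\frac{(1+|\omega|)^d}l\Big\}\le N^{o(1)}\,l^{-1-2s/d}(1+|\omega|)^{2s}.\tag{5}$$

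With $l=N$, Lemma 4 gives the first claim.

For the second, normalize $\|g\|_{H^s}^2+\|g\|_\infty^2=1$. By subtracting two instances of (1), we see that (4) holds for any block of $l$ consecutive indices below $2N$. The set $\{1,\dots,\nu\}$ is a disjoint union of dyadic blocks, with at most one of each length $l=2^j$. Hence $\nu\Delta_\theta^\nu g$ is the sum of the corresponding block sums of $g(\mu+Lz_i)-E^{P_\theta}g$.

Let $Y_l(\theta)$ be the largest modulus of such a sum over the at most $2N/l$ dyadic blocks of length $l$. Lemma 4, (5) and the trivial bound $Y_l\le2l$ give

$$\int_QY_l^2\,d\theta\le N^{o(1)}\min\{Nl^{-2s/d},l^2\}\le N^{d/(d+s)+o(1)}.$$

There are $O(\log N)$ lengths, and $|\Delta^\nu_\theta g|\le N^{-1}\sum_lY_l$. The claim follows. □

### 4.2 Comparing convex functions

Proposition 8 does not bound the supremum of the error over the decisions. Convexity makes such a bound unnecessary. The first part of the following lemma is an elementary relative of [5, Theorem 1]. It has no logarithmic loss, but its constant is exponential in $n$.

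**Lemma 9** *Let $F,G$ be real convex functions on a bounded open convex set $O\subset\mathbb R^n$, let $x$ minimize $F$, and let $t>0$. Put*

$$D=G-F,\qquad S=\{x'\in O\mid F(x')\le F(x)+t\},\qquad S^+=O\cap(x+3(S-S)).$$

*Then $|Z|\ge|S|/(2\cdot8^n)$ in each of the following cases:*

1. *$|\inf G-F(x)|>t$, and $Z=\{x'\in S^+\mid |D(x')|>t/4\}$;*
2. *$G(y)\le G(x)+t/2$ for some $y\in O$ outside $x+4(S-S)$, and $Z=\{x'\in S^+\mid|D(x')-D(x)|>t/4\}$.*

*Proof.* Assume $x=0$ and $F(0)=0$. In case 2, add a constant to $G$ so that $D(0)=0$. On $S/4$ we have $0\le F\le t/4$. So if $\inf G>t$, then $S/4\subset Z$ and we are done. Otherwise there is a $y\in O$ such that either

(i) $y\in4(S-S)$ and $G(y)<-t$, or

(ii) $y\notin4(S-S)$ and $G(y)\le t/2$.

In (i), put $\lambda=1/2$. In (ii), choose $\lambda\in(0,1/2)$ with $\lambda y\in2(S-S)\setminus(S-S)$.

Let $x'\in(S/4)\setminus Z$. Then $G(x')\le t/2$, and $x''=(1-\lambda)x'+\lambda y$ belongs to $S^+$. In (i), $G(x'')<-t/4$ while $F(x'')\ge0$. In (ii), $G(x'')\le t/2$ while $F(x'')>t$, because $x''\in S$ would imply $\lambda y\in S-S$. In both cases $x''\in Z$. Hence $|Z|\ge2^{-n}(4^{-n}|S|-|Z|)$, which gives the claim. □

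We write $F_c(x)=F(x)+c\cdot x$. An *$\eta$-minimizer* is a point whose value exceeds the infimum by at most $\eta$. The essential feature of the next lemma is that one measure serves all functions $F$ whose curvature is comparable to that of $F^0$.

**Lemma 10** *Let $X\subset\mathbb R^n$ be compact and convex with nonempty interior. Let $t>0$ and $\Lambda\ge1$, and let $\mathcal F$ be the set of convex $\Lambda$-Lipschitz functions on $X$. For every $F^0\in\mathcal F$ there is a measure $m$ on $X\times X$, of total mass at most $C\Lambda^n$, with the following property.*

*Let $F\in\mathcal F$ be such that $2F^0-F$ and $2F-F^0$ are convex. Let $\mathcal G\subset\mathcal F$ be finite, $D_G=G-F$ and $r>0$. Among the vectors $c$ with $|c|\le\Lambda$, let*

- *$B_1$ consist of those for which $|\min G_c-\min F_c|>2t$ for some $G\in\mathcal G$,*
- *$B_2$ consist of those for which a minimizer of some $G_c$, $G\in\mathcal G$, and a $(t/8)$-minimizer of $F_c$ are more than $r$ apart.*

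*Then*

$$|B_1|\le m\{(x,x')\mid\max_{G}|D_G(x')|>t/8\},$$

$$|B_2|\le C\Lambda^n\frac t{r^2}+m\{(x,x')\mid|x'-x|\le r,\ \max_G|D_G(x')-D_G(x)|>t/8\}.$$

*The constant $C$ depends only on $X$.*

*Proof. Regularization.* Assume $0\in O:=\operatorname{int}X$. Choose $\delta\in(0,1/8]$ with $2\Lambda\delta\operatorname{diam}X\le t/16$. For a smooth probability density $\varphi$ with compact support in $O$, let

$$JF(x)=\int F((1-\delta)x+\delta y)\varphi(y)\,dy.$$

The operator $J$ is linear and preserves convexity and the Lipschitz bound. For $F\in\mathcal F$, the function $JF$ is smooth on $O$ and $|JF-F|\le t/16$.

Let $b\ge0$ be a smooth function on $O$ that has a positive definite Hessian and tends to $+\infty$ at the boundary. The volume of the polar of $X-x$ is one such function. Scale it so that $b\le t/16$ on $(1-\delta)X$. On $O$, put

$$\tilde F=JF+b,\qquad\tilde F^0=JF^0+b,\qquad\tilde G=G+b.$$

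For $|c|\le\Lambda$ and $y\in X$,

$$\begin{aligned}\tilde G_c&\ge G_c,&\tilde G_c((1-\delta)y)&\le G_c(y)+t/8,\\ \tilde F_c&\ge F_c-t/16,\quad&\tilde F_c((1-\delta)y)&\le F_c(y)+3t/16.\end{aligned}\tag{6}$$

*The measure.* For $x\in O$, let

$$S_x=\{x'\in O\mid\tilde F^0(x')-\tilde F^0(x)-\nabla\tilde F^0(x)\cdot(x'-x)\le2t\}.$$

Let $m_x$ have the constant density $2\cdot32^n/|S_x|$ on $O\cap(x+3(S_x-S_x))$. The Rogers–Shephard inequality [19] gives $|S_x-S_x|\le4^n|S_x|$, so the mass of $m_x$ is at most $C$. Define

$$m(dx,dx')=2^n\,1_{\{|\nabla\tilde F^0(x)|\le3\Lambda\}}\det\nabla^2\tilde F^0(x)\;m_x(dx')\,dx.$$

Since $\nabla\tilde F^0$ is injective, a change of variables shows that $m$ has mass at most $C\Lambda^n$.

*Comparison.* The map $x\mapsto c=-\nabla\tilde F(x)$ is a diffeomorphism of $O$ onto $\mathbb R^n$, and its inverse $x(c)$ is the minimizer of $\tilde F_c$. If $|c|\le\Lambda$, then $|\nabla\tilde F^0(x(c))|\le3\Lambda$. The assumption on $F$ gives

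$$\tfrac12\nabla^2\tilde F^0\le\nabla^2\tilde F\le2\nabla^2\tilde F^0.\tag{7}$$

In particular, $\det\nabla^2\tilde F\le2^n\det\nabla^2\tilde F^0$. So for every Borel set $W\subset X\times X$ with sections $W_x$,

$$\big|\{c\mid|c|\le\Lambda,\ m_{x(c)}(W_{x(c)})\ge1\}\big|\le m(W).\tag{8}$$

Let $S(c)$ be the set of $t$-minimizers of $\tilde F_c$, and write $x=x(c)$. By (7),

$$x+\tfrac14(S_x-x)\subset S(c)\subset S_x.$$

Consequently, any set $Z$ obtained from Lemma 9 for $\tilde F_c$ and $\tilde G_c$ satisfies $m_x(Z)\ge1$. Note also that $\tilde G_c-\tilde F_c$ differs from $D_G$ by at most $t/16$.

If $c\in B_1$, then (6) gives $|\inf\tilde G_c-\min\tilde F_c|>t$ for some $G$. Case 1 of Lemma 9 and (8) prove the first inequality.

Next, let $c\in B_2$ and $\operatorname{diam}S(c)\le r/8$. Let $y$ and $y'$ be the minimizer and the $(t/8)$-minimizer in the definition of $B_2$. By (6),

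$$(1-\delta)y'\in S(c)\qquad\text{and}\qquad\tilde G_c((1-\delta)y)\le\tilde G_c(x)+t/8.$$

Moreover, $|(1-\delta)y-x|>7r/8-r/8>4\operatorname{diam}S(c)$. So case 2 of Lemma 9 applies, and its set $Z$ lies within distance $r$ of $x$. By (8), these $c$ are accounted for by the second term in the bound on $|B_2|$.

*Large level sets.* It remains to measure the $c$ with $\operatorname{diam}S(c)>r/8$. For such $c$ there are $y,y'\in S(c)$ and $j$ with $y'_j-y_j>r':=r/(8\sqrt n)$. Let $v(c)=\min\tilde F_c$ and $h=3t/r'$. Testing $v(c+he_j)$ with $y$ and $v(c-he_j)$ with $y'$ gives

$$2v(c)-v(c+he_j)-v(c-he_j)\ge hr'-2t=t.$$

The function $v$ is concave with gradient in $X$. So the left side is nonnegative for all $c$, and its integral along any line parallel to $e_j$ is at most $h^2\operatorname{diam}X$. The $c$ in question therefore have measure at most

$$n(2\Lambda)^{n-1}\,\frac{h^2\operatorname{diam}X}{t}\le C\Lambda^n\frac t{r^2}.\qquad\square$$

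### 4.3 Optimal values and solutions

Let $X\subset\mathbb R^n$ be nonempty, compact and convex, and let $f$ be real-valued. We compare the problems

$$\underset{x\in X}{\text{minimize}}\quad c\cdot x+E^{P_\theta}f(x)\qquad\text{and}\qquad\underset{x\in X}{\text{minimize}}\quad c\cdot x+E^{P_\theta^\nu}f(x).$$

Let $e^\nu_{\rm val}(\theta,c)$ be the absolute difference of their optimal values. Let $e^\nu_{\rm sol}(\theta,c)$ be the largest distance between a solution of the first and a solution of the second.

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals 1 for $|\xi|\le1$ and 0 for $|\xi|\ge2$. Put $\chi_\rho(\xi)=\chi(\xi/\rho)$.

**Theorem 11** *Let $s,s'\in[0,d/2]$. Assume that there is an $M$ such that, for all $\xi\in\mathbb R^d$, $x,x'\in X$ and $\rho\ge1$,*

1. *$f(\cdot,\xi)$ is convex, with supremum norm and Lipschitz constant at most $Me^{M|\xi|}$,*
2. *$\|\chi_\rho f(x,\cdot)\|_{H^s}\le Me^{M\rho}$,*
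3. *$\|\chi_\rho(f(x,\cdot)-f(x',\cdot))\|_{H^{s'}}\le Me^{M\rho}|x-x'|$.*

*Then the following statements hold for every $\epsilon>0$.*

*(a) For admissible point sets and compact $\mathcal K\subset\Theta\times\mathbb R^n$, there is a $C$ such that, for all $\nu$ and $r>0$,*

$$\Big(\int_{\mathcal K}(e^\nu_{\rm val})^2\,d\theta\,dc\Big)^{1/2}\le C\nu^{-\frac12-\frac sd+\epsilon},\qquad\big|\mathcal K\cap\{e^\nu_{\rm sol}>r\}\big|\le C\Big(\frac{\nu^{-\frac12-\frac{s'}d+\epsilon}}r\Big)^{2/3}.$$

*(b) For admissible point sets and almost every $(\theta,c)$, along $\nu=2^k$,*

$$e^\nu_{\rm val}=O\big(\nu^{-\frac12-\frac sd+\epsilon}\big),\qquad e^\nu_{\rm sol}=O\big(\nu^{-\frac12-\frac{s'}d+\epsilon}\big).$$

*(c) For a regular sequence and almost every $(\theta,c)$, along all $\nu$,*

$$e^\nu_{\rm val}=O\big(\nu^{-\frac12-\frac s{2(d+s)}+\epsilon}\big),\qquad e^\nu_{\rm sol}=O\big(\nu^{-\frac12-\frac{s'}{2(d+s')}+\epsilon}\big).$$

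*Proof.* If $X$ is a single point, the claims follow from Proposition 8 and the Borel–Cantelli lemma. Otherwise we may work in the affine hull of $X$, since the component of $c$ orthogonal to it affects neither error. So assume that $X$ has interior points. Let $Q\subset\Theta$ be a compact convex set containing the projection of $\mathcal K$, and let $N$ be large.

For (a) and (b), put $I=\{N\}$ and $\beta(s)=N^{-1/2-s/d}$. For (c), put $I=\{N,\dots,2N-1\}$ and $\beta(s)=N^{-1/2-s/(2d+2s)}$. In both cases $\beta(s),\beta(s')\ge1/N$.

*Truncation.* Let $\rho=A\sqrt{\log N}$ and

$$F^\theta=E^{P_\theta}(\chi_\rho f),\qquad G^{\theta,\nu}=E^{P_\theta^\nu}(\chi_\rho f),\qquad D^{\theta,\nu}=G^{\theta,\nu}-F^\theta.$$

Choose the constant $A$ so large that, for $\theta\in Q$ and $\nu\in I$, all nodes lie in the ball of radius $\rho$ and $|F^\theta-E^{P_\theta}f|\le N^{-3}$ on $X$. Then $G^{\theta,\nu}=E^{P^\nu_\theta}f$.

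The functions $F^\theta$ and $G^{\theta,\nu}$ are convex and $\Lambda$-Lipschitz for some $\Lambda=N^{o(1)}$. We take $\Lambda\ge1$ and $\Lambda\ge|c|$ on $\mathcal K$. Proposition 8 gives, uniformly in $x$ and $x'$,

$$\begin{aligned}\int_Q\max_{\nu\in I}|D^{\theta,\nu}(x')|^2d\theta&\le N^{o(1)}\beta(s)^2,\\ \int_Q\max_{\nu\in I}|D^{\theta,\nu}(x')-D^{\theta,\nu}(x)|^2d\theta&\le N^{o(1)}\beta(s')^2|x'-x|^2.\end{aligned}\tag{9}$$

*One measure for all $\theta$.* The density $p_\theta$ of $P_\theta$ satisfies $|\nabla_\theta\log p_\theta(\xi)|\le C\rho^2$ for $\theta\in Q$ and $|\xi|\le2\rho$. Hence there are $(C\rho^2)^{\dim\Theta}=N^{o(1)}$ points $\theta_j\in Q$ such that every $\theta\in Q$ has a $j$ with

$$\tfrac12p_{\theta_j}\le p_\theta\le2p_{\theta_j}\quad\text{on the support of }\chi_\rho.$$

For this $j$, the functions $2F^{\theta_j}-F^\theta$ and $2F^\theta-F^{\theta_j}$ are integrals of $f(\cdot,\xi)$ with nonnegative weights. They are therefore convex.

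Given $t\ge N^{-2}$, let $m$ be the sum of the measures that Lemma 10 assigns to the functions $F^{\theta_j}$. Its mass is $N^{o(1)}$, uniformly in $t$. It does not depend on $\theta$, and both inequalities of Lemma 10 hold with $F=F^\theta$ and $\mathcal G=\{G^{\theta,\nu}\mid\nu\in I\}$ for every $\theta\in Q$.

*Integration over $\theta$.* Since $2N^{-3}\le t/8$, truncation changes the optimal value by less than $t$, and the true solutions are $(t/8)$-minimizers of $F^\theta_c$. Integrate the inequalities of Lemma 10 over $Q$, interchange the integrals with respect to $\theta$ and $m$, and apply Chebyshev's inequality to (9). This gives

$$\big|\mathcal K\cap\{\max_{\nu\in I}e^\nu_{\rm val}>3t\}\big|\le N^{o(1)}\frac{\beta(s)^2}{t^2},\tag{10}$$

$$\big|\mathcal K\cap\{\max_{\nu\in I}e^\nu_{\rm sol}>r\}\big|\le N^{o(1)}\Big(\frac t{r^2}+\frac{r^2\beta(s')^2}{t^2}\Big).$$

For $r\ge\beta(s')$, we may take $t=r^{4/3}\beta(s')^{2/3}\ge N^{-2}$ in the last bound. Thus

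$$\big|\mathcal K\cap\{\max_{\nu\in I}e^\nu_{\rm sol}>r\}\big|\le N^{o(1)}(\beta(s')/r)^{2/3},\tag{11}$$

and this is trivially true for smaller $r$ as well.

Inequality (11) is the second claim of (a). On $\mathcal K$ we have $e^N_{\rm val}\le N^{o(1)}\le N$. So the first claim of (a) follows by multiplying (10) by $t$ and integrating over $[N^{-2},N]$.

Finally, take $N=2^k$, $t=N^\epsilon\beta(s)$ in (10) and $r=N^\epsilon\beta(s')$ in (11). The right sides are summable in $k$. The Borel–Cantelli lemma and an exhaustion by compact sets give (b) and (c). □

Conditions 2 and 3 with $s=s'=0$ follow from condition 1, after enlarging $M$. Thus, with no regularity in $\xi$ beyond measurability, values and solutions converge at the MC rate up to a factor $\nu^\epsilon$ for almost all data. Any positive $s$ or $s'$ gives a strictly better exponent for the corresponding error.

The reason for varying $c$ is that optimization can cancel a change of $\theta$. Suppose, for example, that $x=(b,A)$ ranges over $\Theta$ and $f(x,\xi)=\ell(A\xi+b)-\log\det A$ for a convex $\ell$. The substitution $(b,A)\mapsto(b+A\mu,AL)$ shows that the error of the optimal value at $c=0$ does not depend on $\theta$.

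### 4.4 Lower bounds

The exponent for optimal values in (a) and (b) cannot be improved, even by quadratures tailored to $\theta$. Nor can "almost every" be replaced by "every" when $s<d/2$. To see this, it suffices to consider $f(x,\xi)=g(\xi)$. We use the random bump construction of Bakhvalov [3].

**Proposition 12** *Let $0<s\le d/2$. Let $P_\theta^\nu$ be arbitrary measures with at most $\nu$ atoms, whose locations and weights are Borel functions of $\theta$. Write $\nu=2^k$.*

1. *There is a continuous, compactly supported $g\in H^s$ such that, for almost every $\theta$, we have $|\Delta_\theta^\nu g|\ge k^{-5}\nu^{-1/2-s/d}$ for all large $k$.*
2. *For any given $\theta$, there is a continuous, compactly supported $g\in H^s$ such that $|\Delta_\theta^\nu g|\ge k^{-3}\nu^{-s/d}$ for infinitely many $k$.*

*Proof.* Let $\psi\ge0$ be smooth, nonzero and supported in $(0,1)^d$. Put $N_k=\lceil(2\nu)^{1/d}\rceil$ and

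$$g=\sum_{k\ge1}k^{-2}g_k,\qquad g_k(\xi)=N_k^{-s}\sum_{q\in\{0,\dots,N_k-1\}^d}\tau_{k,q}\,\psi(N_k\xi-q),\qquad|\tau_{k,q}|\le1.$$

For integers $l\ge0$ we have $\|g_k\|_{H^l}\le C_lN_k^{l-s}$. Interpolation gives $\|g_k\|_{H^s}\le C$, so $g\in H^s$. The series converges uniformly, so $g$ is continuous.

Fix $\theta$. At least $\nu$ of the bumps in $g_k$ vanish at all atoms of $P_\theta^\nu$; select $\nu$ of them. The coefficient of each corresponding $\tau_{k,q}$ in $-\Delta_\theta^\nu g$ is at least

$$a_k=\kappa(\theta)k^{-2}\nu^{-1-s/d},\qquad\text{where }\kappa(\theta)>0.$$

For claim 1, let all the $\tau_{k,q}$ be independent random signs. By Erdős [6], a sum of $\nu$ numbers of modulus at least $a_k$ with independent random signs falls in a given open interval of length $2a_k$ with probability at most $\nu^{-1/2}$. Conditioning on the signs that were not selected gives

$$\mathbb P\big(|\Delta_\theta^\nu g|\le k^{-2}a_k\sqrt\nu\big)\le k^{-2}+\nu^{-1/2}.$$

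This is summable in $k$. So for each $\theta$, almost every choice of signs satisfies the claimed bound for large $k$. By Fubini's theorem, some choice does so for almost every $\theta$.

For claim 2, give the selected bumps of $g_k$ a common random sign, independently for each $k$, and set the other $\tau_{k,q}$ to zero. Reversing the $k$th sign changes $\Delta_\theta^\nu g$ by at least $2\nu a_k$. Hence $|\Delta^\nu_\theta g|\ge\nu a_k$ with probability at least $1/2$. By Fatou's lemma, this occurs for infinitely many $k$ with probability at least $1/2$. □

This proposition concerns the Sobolev classes. We do not claim that the exponents for solutions, those in (c), or those for the special models below are optimal.

## 5 Applications

Conditions 2 and 3 of Theorem 11 can be checked one coordinate at a time. A *segment* will mean an axis-parallel segment in the ball $|\xi|\le2\rho$.

**Lemma 13** *Assume condition 1 of Theorem 11. Suppose that, for all $\rho\ge1$ and $x,x'\in X$, on every segment,*

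1. *$f(x,\cdot)$ is absolutely continuous, and a version of its derivative along the segment has supremum norm and variation at most $Ce^{C\rho}$,*
2. *$f(x,\cdot)-f(x',\cdot)$ has variation at most $Ce^{C\rho}|x-x'|$.*

*Then Theorem 11 applies with every $s<\min\{3/2,d/2\}$ and every $s'<1/2$.*

*Proof.* Let $g$ vanish outside the ball. Suppose that its supremum norm and its variation on lines parallel to $e_j$ are at most $H$. Then

$$\|g(\cdot+he_j)-g\|_2^2\le C\rho^dH^2\min\{|h|,1\}.$$

For $0<\alpha<1/2$, it follows that

$$\int|\omega_j|^{2\alpha}|\hat g|^2d\omega=C_\alpha\int\|g(\cdot+he_j)-g\|_2^2\,\frac{dh}{|h|^{1+2\alpha}}\le C\rho^dH^2.$$

Apply this to $\partial_j(\chi_\rho f(x,\cdot))$ and to $\chi_\rho(f(x,\cdot)-f(x',\cdot))$, and sum over $j$. □

### 5.1 Utility maximization with lognormal returns

Let $R(\xi)=(e^{\xi_1},\dots,e^{\xi_d})$ be the vector of returns, and let $X\subset\mathbb R^d$ be a nonempty compact convex set of portfolios. Put

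$$f(x,\xi)=-U(R(\xi)\cdot x).$$

The vector $c$ can be read as a list of proportional fees.

**Proposition 14** *If $U$ is concave and Lipschitz on an interval containing all values of $R(\xi)\cdot x$, then Theorem 11 applies with every $s<\min\{3/2,d/2\}$ and $s'<1/2$.*

*Proof.* Condition 1 of Theorem 11 is clear. Let $U'$ be a bounded monotone version of the derivative. On a segment, $R\cdot x$ is monotone, so $U'(R\cdot x)$ is bounded and monotone. Both hypotheses of Lemma 13 now follow from

$$\partial_jf(x,\xi)=-U'(R\cdot x)\,x_je^{\xi_j},$$

$$f(x,\xi)-f(x',\xi)=-R\cdot(x-x')\int_0^1U'\big(R\cdot(x'+\tau(x-x'))\big)\,d\tau.\qquad\square$$

This covers piecewise linear utilities and the expected shortfall below a target.

### 5.2 Two-stage linear programs

Let $X$ be a nonempty compact convex set of first-stage decisions, $c$ the first-stage cost, and

$$f(x,\xi)=\min\{q(\xi)\cdot y\mid Wy=h(\xi)-T(\xi)x,\ y\ge0\}.$$

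The technology matrix $T$ may be random, in which case the directions of the kinks in $\xi$ change with the decision.

**Proposition 15** *Assume that the entries of $q,h,T$ are polynomials in $\xi$, that $\{Wy\mid y\ge0\}$ is the whole space, and that the dual problem is feasible for every $\xi$. Then Theorem 11 applies with every $s<\min\{3/2,d/2\}$ and $s'<1/2$.*

*Proof.* By the basis decomposition theorem of Walkup and Wets [22], $f$ is continuous. By duality, it is the maximum of the polynomials

$$p_B(x,\xi)=q_B(\xi)\cdot W_B^{-1}(h(\xi)-T(\xi)x)$$

over the bases $B$ whose reduced costs at $\xi$ are nonnegative. These polynomials are affine in $x$, which gives condition 1 of Theorem 11. The directional derivative of $f(\cdot,\xi)$ in a unit direction $e$ is the maximum of $e\cdot\nabla_xp_B$ over those of these bases that attain $f(x,\xi)$.

Fix $x$, $e$ and a segment. On the segment, the reduced costs and the differences $p_B-p_{B'}$ and $e\cdot\nabla_x(p_B-p_{B'})$ are univariate polynomials of bounded degree. The zeros of those that do not vanish identically cut the segment into a bounded number of intervals. On each interval, $f$ and its directional derivative are given by a single basis.

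Hence the derivative of $f$ along the segment and the directional derivative in $x$ have supremum norm and variation at most $C\rho^C$. This gives the first hypothesis of Lemma 13. The second follows by integrating the directional derivative from $x'$ to $x$. □

Letting $s\nearrow3/2$ and $s'\nearrow1/2$ in Propositions 14 and 15 gives the exponents listed in the introduction.

### 5.3 Super-replication of measurable claims

Let the terminal prices $S(\xi)$ and the claim $H(\xi)$ be arbitrary finite Borel functions. Let $S_0$ be the vector of initial prices and $Y$ a closed set of portfolios. Following [18, Section 4.3], consider

$$\underset{v\in\mathbb R,\ y\in Y}{\text{minimize}}\quad v\qquad\text{subject to}\quad S_0\cdot y\le v,\quad S(\xi)\cdot y\ge H(\xi)\ \ P_\theta\text{-a.s.}$$

Discretization changes the feasible set here, so Theorem 11 does not apply, but Theorem 7 does.

**Proposition 16** *For a regular sequence and almost every $\theta$, the discretized objectives epi-converge to the original one. If $Y$ is compact, the discretized prices converge to the true price.*

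*Proof.* Let $f(v,y,\xi)$ equal $v$ if the constraints hold at $\xi$, and $+\infty$ otherwise. This function is Borel, lower semicontinuous in $(v,y)$, and bounded below by a constant locally in $(v,y)$. The measures $P_\theta$ have the same null sets, so the true feasible set does not depend on $\theta$. Theorem 7 gives the first claim.

If $Y$ is compact, all the infima can be taken over the compact set $\{(S_0\cdot y,y)\mid y\in Y\}$. Epi-convergence then implies convergence of the infima; see [2, Section 2.2]. □
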